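\documentclass{amsart}
\usepackage{amssymb,mathtools}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title[Replication with Local Memory]{How Much Spare Storage Does Replication Need?\\ A Mean-Field Analysis of Placement\\ with Local Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the replication model of Sun, Simon, Monnet, Robert and Sens, $N$ nodes store $\beta$ copies each on average, and the copies of a failed node are immediately placed again. When $N$, and then $\beta$, get large, the Power of Choice policy needs a capacity $2\beta$ per node. We ask how much of it can be saved if nodes remember what they learned during earlier repairs. Each lost copy is handled by a uniformly random root node, which learns addresses only by probing one random node and by reading the memory of $g$ random peers.

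In the same regime, we determine the smallest mean excess of the load of a typical node over $\beta$ at equilibrium. It is equivalent to $\sqrt{\pi\beta/2}$ for $g{=}0$, of order $\ln\beta$ for $g{=}1$, and equal to $(\ln\beta)/g+O(1)$ for each fixed $g{\geq}2$. With two probes and no memory it is at least $\beta/4$. The lower bounds allow unlimited memory. They are matched by a policy in which a node stores a single address, that of the node which received its last copy.
\end{abstract}

\maketitle

\section{Introduction}
A distributed storage system that never moves data voluntarily can balance its load only when it recreates the copies lost in a crash. Sun, Simon, Monnet, Robert and Sens~\cite{SSMRS} compare three ways of doing so, in a network of $N$ nodes with average load $\beta$. In their simulations the Least Loaded policy keeps the loads near $\beta$, but every node has to monitor the whole network. For the two other policies they find the equilibrium load when $N$ and then $\beta$ go to infinity. It is exponential with mean $\beta$ for Random, and uniform on $[0,2\beta]$ for Power of Choice. With $d$ choices the support becomes $[0,\beta d/(d{-}1)]$, see Sun and Robert~\cite{SR}.

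For fixed $d$, a fixed fraction of the installed storage thus remains unused. Is this the unavoidable price of a few messages per copy? We show that it is not, and we compute the actual price.

As in the system described in~\cite{SSMRS}, a lost copy is placed by a \emph{root node}, and there is no central allocator. We assume that the root is drawn uniformly for each copy. It probes one random node, reads the memory of $g\geq0$ random peers, and sends the copy to a node whose address it has learned. Nodes have no other way of learning addresses. In particular, a new node does not announce itself. Let $L^N$ be the load of a random node at equilibrium. Throughout, $g$ is fixed, $N$ goes to infinity first, and $\beta$ is large.

\medskip\noindent
\emph{Lower bounds.} For any such policy, whatever the size of the memories,
\begin{equation}\label{I1}
\liminf_{N\to\infty}\E(L^N-\beta)^+\geq
\begin{cases}
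\sqrt{\pi\beta/2}-O(\ln\beta)&\text{if }g=0,\\
(\ln\beta)/g-O(1)&\text{if }g\geq1.
\end{cases}
\end{equation}
See Theorem~\ref{thLow}. For any rule that picks one of two random nodes the bound is $\beta/4$, and the capacity $2\beta$ cannot be improved to first order (Proposition~\ref{propTwo}).

\medskip\noindent
\emph{One address is enough.} Suppose that each node remembers only where it sent its last copy, and that a root picks the least loaded of the $g{+}2$ nodes it can see. Then $L^N$ converges in distribution to a variable $X_\beta^g$, and
\begin{equation}\label{I2}
\E(X_\beta^g-\beta)^+=
\begin{cases}
\sqrt{\pi\beta/2}+O(\beta^{1/4}\ln^2\beta)&\text{if }g=0,\\
\Theta(\ln\beta)&\text{if }g=1,\\
(\ln\beta)/g+O(1)&\text{if }g\geq2.
\end{cases}
\end{equation}
To dimension the nodes, define the capacity
\[
K_\beta^g=\min\left\{k\in\mathbb{N}:\E(X_\beta^g-k)^+\leq1/\beta\right\},
\]
above which lies at most a fraction $1/\beta^2$ of the copies. The estimates~\eqref{I2} also hold for $K^g_\beta-\beta$, with $O(\ln\ln\beta)$ in place of $O(1)$. See Theorems~\ref{thZero} and~\ref{thPeers}. For $g=0$ the root compares two loads, as it does under Power of Choice, but the spare capacity is about $1.25\sqrt\beta$ instead of $\beta$. As in~\cite{SSMRS,SR}, these results concern a typical node and not the most loaded one.

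The three orders of magnitude $\beta$, $\sqrt\beta$ and $\ln\beta$ have a common explanation: storage is wasted during the time it takes to find an empty node. Consider the nodes created in the last $s$ units of time. Two probes miss all of them with probability $e^{-2s}$. All the past probes of a root miss them with probability about $e^{-\beta s^2/2}$. With peers, their addresses spread like a rumor and reach most roots when $s\approx(\ln\beta)/(g\beta)$. This leads to~\eqref{I1}. The harder part is to prove that a single address loses so little. Many roots are attached to the same young node, so the mean-field limit has to follow both the load of a node and the number of these roots.

The idea of keeping a good choice for the next allocation is not new. It appears in sticky routing, see Gibbens et al.~\cite{GKK}, and in the memory scheme of Shah and Prabhakar~\cite{SP} and Mitzenmacher et al.~\cite{MPS}. Up to the handling of ties, our policy for $g=0$ runs this scheme at every node. For balls and bins with one allocator and no failures, its maximal load exceeds the average by $\Theta(\log\log N)$, the same order as with two choices, see Los et al.~\cite{LSS}. Queueing versions are analyzed by Luczak and Norris~\cite{LN} and by Hellemans and Van Houdt~\cite{HVH}, and Gamarnik et al.~\cite{GTZ} prove delay lower bounds under constraints on memory and messages. Reading a random peer is the pull mechanism of Demers et al.~\cite{Demers}. Random exchange of load information goes back at least to Barak and Shiloh~\cite{BS}. Recently, Kaplan et al.~\cite{KSS} have studied one and two choices when an adversary deletes bins without replacing them. To our knowledge, neither memory nor bounds over a class of policies have been considered in the model of~\cite{SSMRS}.

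Section~\ref{SecPol} defines the policies. The lower bounds are proved in Section~\ref{SecLow}. Section~\ref{SecMF} describes the mean-field limit of the policy with one address, and Sections~\ref{SecZero} and~\ref{SecPeers} analyze it at high load. The proof of the mean-field convergence is in the Appendix.

\section{Placement policies}\label{SecPol}
The $N$ nodes hold $F_N$ copies, with $\beta_N=F_N/N\to\beta$. Each node fails at rate~$1$ and is replaced by an empty node with a new address. A \emph{repair} follows instantly: the lost copies are placed one after the other, and loads are updated after each of these \emph{steps}. As in the mathematical model of~\cite{SSMRS}, no file is lost, and we ignore the constraint that the copies of a file be on distinct nodes. At each step a \emph{root}, a \emph{probe} and $g$ \emph{peers} are drawn independently and uniformly among the $N$ nodes. The node that gets the copy is the \emph{receiver}.

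\subsection*{Policies with Unlimited Memory}
Each node has a list of addresses, which at its creation contains only its own. The address of a failed node is deleted from all lists. At a step, the root adds the probe and the lists of the peers to its list, and then selects the receiver in it.

We denote by $\mathcal{P}_g$ the class of these policies. The selection may be any randomized function of the state of the whole network, including all loads, all lists and an auxiliary variable with finitely many values. It may depend on $N$ and $\beta$. The network is then a finite Markov process, and \emph{equilibrium} refers to any of its invariant distributions.

\subsection*{Last Receiver Policy}
Each node has one \emph{register}, which holds an address or is void. It becomes void when its owner fails or when the node it points to fails. A void register counts as an infinite load. The candidates at a step are, in this order, the node in the register of the root, the nodes in the registers of the $g$ peers, and the probe. The receiver is the first candidate of minimal load, and the root writes its address in its register. This policy belongs to $\mathcal{P}_g$. It requires no knowledge of $N$ or $\beta$.

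\section{Mathematical Models}
Put $\Delta_N=\E(L^N-\beta_N)^+=\E(\beta_N-L^N)^+$. The constants in $O(\cdot)$ depend only on $g$, and $o_N(1)$ denotes a term that vanishes as $N\to\infty$ for fixed $\beta$.

\subsection{Lower Bounds}\label{SecLow}
Start the network at equilibrium, and call a node \emph{new} if it was created after time~$0$. If $V(t)$ is the fraction of new nodes, then $NV(t)$ is binomial with parameters $N$ and $1-e^{-t}$.

Steps occur at mean rate $F_N$ in every state. A \emph{typical step at time $s$} is therefore obtained as follows. Run the process until time $s$, let a node chosen proportionally to its load fail, and select a step of the repair uniformly. This does not bias the history before $s$. The rank $\sigma$ of this step in its repair satisfies
\begin{equation}\label{rank}
\P(\sigma>x)=\E(L^N-\lfloor x\rfloor)^+/\beta_N\leq\Delta_N/\beta_N,\qquad x\geq\beta_N+1.
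\end{equation}
Let $\rho(s)$ be the probability that its receiver is new.

\begin{lemma}\label{lemAge}
For any policy and all $x,t\geq0$,
\[
\E(x-L^N)^+\geq x(1-e^{-t})-\beta_N\int_0^te^{s-t}\rho(s)\diff s.
\]
In particular $\Delta_N\geq\beta_N\int_0^t(1-\rho(s))\diff s-\beta_Nt^2$.
\end{lemma}
\begin{proof}
If $NW(t)$ is the mean total load of the new nodes, then $W(0)=0$ and $W'=-W+\beta_N\rho$. Keeping only the nodes that are new at time $t$ gives $\E(x-L^N)^+\geq x\,\E V(t)-W(t)$. For the last claim, take $x=\beta_N$ and use $1-e^{-t}\geq t-t^2$.
\end{proof}

\begin{proposition}\label{propTwo}
Suppose that the receiver is always one of two nodes drawn uniformly at random, selected by an arbitrary rule. Then, for $0\leq x<2\beta$,
\[
\liminf_{N\to\infty}\E(L^N-x)^+\geq\frac{(2\beta-x)^2}{4\beta}.
\]
\end{proposition}
The right-hand side is the value for the uniform distribution on $[0,2\beta]$. By~\cite{SSMRS}, Power of Choice is thus optimal among these rules at high load.
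\begin{proof}
Here $\rho(s)\leq1-e^{-2s}+o_N(1)$. With $v=1-e^{-t}$, Lemma~\ref{lemAge} gives $\E(L^N-x)^+\geq\beta-x+xv-\beta v^2-o_N(1)$. Take $v=x/(2\beta)$.
\end{proof}

\begin{theorem}[Unlimited Memory]\label{thLow}
Relation~\eqref{I1} holds for every sequence of policies of $\mathcal{P}_g$ and every choice of their equilibria.
\end{theorem}
\begin{proof}
Mark every new node. Mark also the root of a step if its probe is new or if one of its peers is marked. By induction, a node whose list contains a new node is marked. The fraction $I(t)$ of marked nodes is nondecreasing. A receiver can be new only if the probe is new, or if the root or a peer was already marked.

\smallskip\noindent\emph{Case $g=0$.}
Let $u(t)=\E(1-I(t))$. Each step of a repair at time $t$ marks an additional node with probability at most $(1-I(t-))(V(t-)+1/N)$. Since $\E(V(t)-t)^+\leq N^{-1/2}$,
\[
u'(t)\geq-(1+\beta_Nt)u(t)-2\beta_NN^{-1/2},
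\]
so that $u(s)\geq\exp(-s-\beta s^2/2)-o_N(1)$, locally uniformly. With~\eqref{rank} for $x=\sqrt N$ we obtain
\[
1-\rho(s)\geq u(s)-s-\frac{\Delta_N}{\beta_N}-o_N(1)\geq e^{-\beta s^2/2}-2s-\frac{\Delta_N}{\beta_N}-o_N(1).
\]
Lemma~\ref{lemAge} now gives
\[
(1+t)\Delta_N\geq\beta\int_0^te^{-\beta s^2/2}\diff s-2\beta t^2-o_N(1),
\]
and we take $t=\sqrt{(\ln\beta)/\beta}$.

\smallskip\noindent\emph{Case $g\geq1$.}
It suffices to consider large values of $N$ for which $\Delta_N\leq\ln\beta$. Put $t=(\ln\beta)/(g\beta)$ and $\delta=1/\ln\beta$. Call a repair \emph{large} if it has more than $\delta N$ steps. The probability of a large repair before time $t$ is at most
\[
tN\P(L^N>\delta N)\leq\frac{tN\Delta_N}{\delta N-\beta_N}=O\left(\frac{\ln^3\beta}{\beta}\right).
\]
Let $Z=I+V$. A failure increases $Z$ by at most $2/N$, and a step multiplies its conditional mean by at most $1+g/N$. For $\ell\leq\delta N$ we have $(1+g/N)^\ell-1\leq e^{g\delta}g\ell/N$. Hence $z(s)=\E(Z(s);\text{ no large repair before }s)$ satisfies
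\[
z'\leq\gamma(z+2/N)+2,\qquad z(0)=0,\qquad\gamma=g\beta_Ne^{g\delta}.
\]
For $s\leq t$ we have $\gamma s\leq g\beta s+O(1)$, so $z(s)=O(e^{g\beta s}/\beta)$. By~\eqref{rank} with $x=\delta N$,
\[
\rho(s)\leq(g+1)e^{g\delta}\left(z(s)+\frac2N\right)+O\left(\frac{\ln^3\beta}{\beta}\right)+\frac{\Delta_N}{\beta_N}.
\]
Thus $\beta\int_0^t\rho(s)\diff s=O(1)$, and Lemma~\ref{lemAge} gives $\Delta_N\geq\beta t-O(1)$.
\end{proof}

\subsection{The Last Receiver Algorithm}\label{SecMF}
A node has \emph{type} $(k,c)$ if its load is $k$ and $c$ registers point to it. The owner of each of these registers has sent it a copy, so $c\leq k$. If $p_{k,c}$ is the fraction of nodes of type $(k,c)$, define
\[
p_k=\sum_cp_{k,c},\quad m_k=\sum_cc\,p_{k,c},\quad\xi_k=1-\sum_{j<k}p_j,\quad\mu_k=1-\sum_{j<k}m_j.
\]
The probe has load at least $k$ with probability $\xi_k$. For a random register, this probability is $\mu_k$.

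\medskip\paragraph{\bf Equations of Evolution}
Steps occur at rate $F_N\approx N\beta$, and a random register points to a given node of type $(k,c)$ with probability $c/N$. In the limit, this node fails at rate $1$ and otherwise jumps as follows:
\begin{equation}\label{rates}
(k,c)\longrightarrow
\begin{cases}
(k+1,c)&\text{at rate }ca_k,\\
(k+1,c+1)&\text{at rate }ca'_k+b_k,\\
(k,c-1)&\text{at rate }c\lambda_k,
\end{cases}
\end{equation}
where
\[
a_k=\beta\xi_k\mu_k^g,\quad a'_k=\beta\xi_k\sum_{i=1}^g\mu_{k+1}^i\mu_k^{g-i},\quad b_k=\beta\mu_{k+1}^{g+1},\quad\lambda_k=1+\beta-a_k.
\]
The terms $a_k$, $a'_k$ and $b_k$ correspond to a selection through the register of the root, through the register of a peer, and as the probe. The last transition occurs when the owner of a register fails or finds a strictly smaller load. The mean-field equations are
\begin{align}
\dot p_{k,c}&=J_{k,c}-\left(1+c(a_k+a'_k+\lambda_k)+b_k\right)p_{k,c}+(c+1)\lambda_kp_{k,c+1},\label{ode}\\
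J_{k+1,c}&=ca_kp_{k,c}+\left((c-1)a'_k+b_k\right)p_{k,c-1},\qquad J_{0,0}=1.\label{inflow}
\end{align}
A telescoping sum shows that the total flow from level $k$ to level $k+1$ is
\begin{equation}\label{flow}
\sum_cJ_{k+1,c}=(a_k+a'_k)m_k+b_kp_k=y_k-y_{k+1},\quad\text{where }y_k=\beta\xi_k\mu_k^{g+1}.
\end{equation}

\begin{proposition}[Mean-Field Convergence]\label{propMF}
For every $\beta>0$, System~\eqref{ode} has a unique constant solution such that all $p_{k,c}$, $\xi_k$ and $\mu_k$ are nonnegative. At equilibrium, the fraction of nodes of each type converges in probability to this solution. The sequence $(L^N)$ is uniformly integrable.
\end{proposition}
The proof is in the Appendix. From now on $(p_{k,c})$ is this solution, and $X=X^g_\beta$ has distribution $(p_k)$. By uniform integrability, $\E X=\beta$ and $\Delta_N\to\E(X-\beta)^+$. Moreover,
\begin{equation}\label{capa}
\E(X-\beta)^+\leq(K^g_\beta-\beta)^++1/\beta.
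\end{equation}
Theorem~\ref{thLow} therefore gives the lower bounds for both $\E(X-\beta)^+$ and $K_\beta^g-\beta$, and only upper bounds remain to be proved.

\medskip\paragraph{\bf The Invariant Distribution}
Put $R_k=1-\xi_k$. Summing~\eqref{ode} gives $\sum_cJ_{k,c}=\xi_k$. By~\eqref{flow} and $y_0=\beta$,
\begin{equation}\label{mass}
y_{k-1}-y_k=\xi_k,\qquad y_k=\E(X-k)^+,\qquad k=\beta-y_k+\sum_{j=1}^kR_j.
\end{equation}
In particular $y_k\geq\beta-k$. The last relation shows that the spare capacity is essentially the sum of the $R_j$. To estimate it, introduce
\[
M_k=\sum_ccJ_{k,c},\qquad S_k=\sum_cc^2J_{k,c},\qquad Q_k=\sum_cc^2p_{k,c}.
\]

\begin{lemma}\label{lemMom}
For $k\geq0$,
\begin{align}
M_k&=(a_k+a_k')Q_k+(1+b_k+\lambda_k)m_k,\label{Min}\\
M_{k+1}&=(a_k+a_k')Q_k+(a'_k+b_k)m_k+b_kp_k,\label{Mout}\\
M_k&=\beta\mu_k-y_k-2(1-\mu_k),\label{Mexp}\\
S_{k+1}-S_k&=(2a'_k-2\lambda_k-1)Q_k+(a'_k+2b_k+\lambda_k)m_k+b_kp_k.\label{Sinc}
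\end{align}
\end{lemma}
\begin{proof}
Multiply~\eqref{ode} and~\eqref{inflow} by $c$ and sum to get~\eqref{Min} and~\eqref{Mout}. The same computation with $c^2$ gives~\eqref{Sinc}. Subtracting~\eqref{Min} from~\eqref{Mout} and using~\eqref{flow}, we find $M_{k+1}-M_k=y_k-y_{k+1}-(\beta+2)m_k$. Since $M_0=0$, this proves~\eqref{Mexp}.
\end{proof}

Consider a node that starts from $(0,0)$, follows the rates~\eqref{rates} and never fails. Let $\tau_k$ be the time at which it reaches level $k$, and $(k,C_k)$ its type at that time. If $y_k>0$, then $b_j>0$ for $j<k$ and $\tau_k$ is finite. With the rates held fixed, the equations $\dot p_{k,c}=0$ form a triangular linear system, whose solution is the occupation measure of this process killed at rate~$1$. Hence $J_{k,c}=\E(e^{-\tau_k};C_k=c)$, and
\begin{equation}\label{kill}
\begin{gathered}
R_k\leq\E\tau_k,\qquad M_k\leq\E C_k,\qquad|M_k-\xi_k\E C_k|\leq\sqrt{\Var C_k},\\
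0\leq S_k-M_k^2/\xi_k=\min_x\E\left(e^{-\tau_k}(C_k-x)^2\right)\leq\Var C_k.
\end{gathered}
\end{equation}
Write $\eta_j=C_{j+1}-C_j=B_j-D_j$, where $B_j\in\{0,1\}$ and $D_j$ is the number of registers lost at level $j$. Each jump from this level is a loss with probability at most $\lambda_j/(\lambda_j+a_j)$. So $D_j$ is stochastically dominated by a geometric variable with mean $\lambda_j/a_j$.

\begin{lemma}\label{lemConc}
If $y_k>0$, then
\[
\Var C_k\leq\sum_{j<k}\E\eta_j^2,\qquad\|C_k-\E C_k\|_4^2=O\Big(\sum_{j<k}(\beta/a_j)^2\Big).
\]
\end{lemma}
\begin{proof}
Fix $j$ and omit it from the rates. The drift $h(c)=\E(\eta_j\mid C_j=c)$ satisfies $h(0)=1$ and
\[
h(c)=1-w_c+w_c\,\frac{a'+\lambda(h(c-1)-1)}{a+a'+\lambda},\qquad w_c=\frac{c(a+a'+\lambda)}{c(a+a'+\lambda)+b}.
\]
The first fraction is at most $1$ and $w_c$ is increasing, so $h$ is nonincreasing by induction. Thus $C_j$ and $\eta_j$ have nonpositive covariance, which gives the first bound.

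Let $U_j$ be the difference of two independent copies of the chain $(C_j)$, and $\zeta=U_{j+1}-U_j$. The monotonicity of $h$ gives $\E(U_j^3\zeta)\leq0$. From
\[
(U_j+\zeta)^4\leq U_j^4+4U_j^3\zeta+8U_j^2\zeta^2+3\zeta^4
\]
and the Cauchy--Schwarz inequality, $\|U_{j+1}\|_4^2\leq\|U_j\|_4^2+4\|\zeta\|_4^2$. Finally $\|\zeta\|_4=O(1+\lambda_j/a_j)=O(\beta/a_j)$, and $\|C_k-\E C_k\|_4\leq\|U_k\|_4$ by Jensen's inequality.
\end{proof}

\subsection{Roots without Peers}\label{SecZero}
For $g=0$ the rates are $a_k=\beta\xi_k$, $a'_k=0$, $b_k=\beta\mu_{k+1}$ and $\lambda_k=1+\beta R_k$. Put $T_k=\beta\mu_kR_k$. By~\eqref{Mexp}, $T_k-2\leq M_k\leq T_k$. Relation~\eqref{flow} becomes
\begin{equation}\label{flow0}
\beta\xi_km_k+\beta\mu_{k+1}p_k=\xi_k-p_k,\quad\text{so that }\beta m_k\leq1.
\end{equation}
We will show that $S_k\approx T_k^2$. This turns~\eqref{Sinc} into an equation between $R_k$ and $\mu_k$, whose solution is the Gaussian profile $\mu_k\approx\exp(-\beta R_k^2/2)$ met in the lower bound.

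\begin{theorem}[High Load without Peers]\label{thZero}
As $\beta\to\infty$, both $\E(X^0_\beta-\beta)^+$ and $K^0_\beta-\beta$ are equal to
\[
\sqrt{\pi\beta/2}+O\left(\beta^{1/4}\ln^2\beta\right).
\]
\end{theorem}
\begin{proof}
Let $K=K^0_\beta$ and $G=R_1+\dots+R_K$. By~\eqref{mass}, $K\leq\beta+G$, so it suffices to bound $G$.

\smallskip\noindent\emph{Step 1: rough bounds.}
For $k\leq K$, Relations~\eqref{flow0}, \eqref{Min} and~\eqref{Mout} give
\[
\sum_{j<k}\lambda_jm_j\leq1+G,\qquad\sum_{j<k}b_jp_j=M_k+\sum_{j<k}(\lambda_j+1)m_j\leq M_k+G+2.
\]
Also $2b_jm_j=\beta(\mu_j^2-\mu_{j+1}^2)-\beta m_j^2$, and $\sum_j\beta m_j^2\leq1$. Summing~\eqref{Sinc}, we get for $0\leq i\leq k\leq K$
\begin{equation}\label{energy}
S_k-S_i+\sum_{j=i}^{k-1}(2\lambda_j+1)Q_j=\beta(\mu_i^2-\mu_k^2)+O(M_k+G+1).
\end{equation}
With $i=0$ and $M_k^2\leq S_k$, this shows that $M_k=O(\sqrt{\beta+G})$. Next, $R_ky_{k-1}=\xi_k(T_k+R_k)$ and $y_{K-1}>1/\beta$, so
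\begin{equation}\label{logsum}
R_k\leq(T_k+1)\left(1-\frac{y_k}{y_{k-1}}\right),\qquad\sum_{k=1}^K\left(1-\frac{y_k}{y_{k-1}}\right)\leq1+2\ln\beta.
\end{equation}
Therefore $G=O(\sqrt{\beta+G}\ln\beta)$, and
\begin{equation}\label{rough}
G=O(\sqrt\beta\ln\beta),\qquad T_k=O(\sqrt\beta)\quad\text{for }k\leq K.
\end{equation}

\smallskip\noindent\emph{Step 2: concentration.}
Let $n<K$ be the last index with $y_n\geq\beta^{3/4}$. By~\eqref{mass} and~\eqref{rough}, $n\leq\beta-1$. In Steps 2 and 3 we take $k\leq n$. Then $R_k\leq T_k/y_k=O(\beta^{-1/4})$, so $\xi_k\geq1/2$.

For $j<k$ we have $\lambda_j/a_j=O(R_j+1/\beta)$, and the same bound holds for $\E D_j$ and $\E D_j^2$. Since $\eta_j^2\leq B_j+D_j^2$ and $\sum_{j<k}B_j=C_k+\sum_{j<k}D_j$, Lemma~\ref{lemConc} gives $\Var C_k\leq\E C_k+O(G+1)$. By~\eqref{kill}, $\E C_k\leq2M_k+2\sqrt{\Var C_k}$. Together with~\eqref{kill} and~\eqref{rough}, these two bounds yield
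\begin{equation}\label{var0}
\Var C_k=O(\sqrt\beta\ln\beta),\qquad S_k=T_k^2+O(\sqrt\beta\ln\beta+\beta R_k).
\end{equation}

\smallskip\noindent\emph{Step 3: the profile.}
Let $j<k$. By~\eqref{Min}, $\beta\xi_jQ_j=T_j+O(1)$, and by~\eqref{flow0}, $1=\beta m_j+O(\beta\mu_jp_j)$. Hence
\begin{align*}
(2\lambda_j+1)Q_j&=2R_jT_j+O(R_j^2T_j+R_j+1/\beta)\\
&=\beta^2R_j^2(\mu_j^2-\mu_{j+1}^2)+O(T_j^2p_j+R_j^2T_j+R_j+1/\beta).
\end{align*}
Since $\sum_{j<k}p_j=R_k$ and $R_j\leq R_k$, the error terms add up to $O((\sqrt\beta+\beta R_k)\ln\beta)$. Insert this and~\eqref{var0} in~\eqref{energy} with $i=0$. After a summation by parts,
\[
\beta^2\sum_{j=1}^k\mu_j^2(R_j^2-R_{j-1}^2)=\beta(1-\mu_k^2)+e_k,\qquad e_k=O\left((\sqrt\beta+\beta R_k)\ln\beta\right),
\]
with $e_0=0$. Taking differences, dividing by $\mu_j^2$ and summing again,
\[
\beta^2R_k^2=\beta\sum_{j=1}^k\left(\frac{\mu_{j-1}^2}{\mu_j^2}-1\right)+\sum_{j=1}^k\frac{e_j-e_{j-1}}{\mu_j^2}.
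\]
As $(\mu_j)$ is nonincreasing, the last sum is at most $2\max_{j\leq k}|e_j|/\mu_k^2$. For the first term, apply $(1+x)^2-1\leq2\ln(1+x)+2x^2$ to $x=m_{j-1}/\mu_j$. This bounds it by $2\beta\ln(1/\mu_k)+2/\mu_k^2$. Since $\beta\mu_k\geq y_k$,
\[
R_k^2\leq\frac2\beta\ln\frac\beta{y_k}+O\left(\frac{(\sqrt\beta+\beta R_k)\ln\beta}{y_k^2}\right).
\]
Solving this quadratic inequality and using $y_k\geq\beta^{3/4}$, we obtain
\begin{equation}\label{profile}
R_k\leq\sqrt{\frac2\beta\ln\frac\beta{y_k}}+O\left(\frac{\beta^{1/4}\ln\beta}{y_k}\right).
\end{equation}
As $y_k\geq\beta-k\geq1$, it follows that
\[
\sum_{k=1}^nR_k\leq\int_0^\beta\sqrt{\frac2\beta\ln\frac\beta y}\diff y+O(\beta^{1/4}\ln^2\beta)=\sqrt{\frac{\pi\beta}2}+O(\beta^{1/4}\ln^2\beta).
\]

\smallskip\noindent\emph{Step 4: the last levels.}
We have $\beta\mu_n\leq2y_n\leq2\beta^{3/4}+2$. So $\beta\mu_n^2=O(\sqrt\beta)$ and, by~\eqref{profile}, $T_n=O(\beta^{1/4}\ln\beta)$. By~\eqref{kill}, $S_n\leq2T_n^2+\Var C_n=O(\sqrt\beta\ln^2\beta)$. Relation~\eqref{energy} with $i=n$ then gives $M_k^2\leq S_k=O(\sqrt\beta\ln^2\beta)$ for $n\leq k\leq K$. By~\eqref{logsum}, $R_{n+1}+\dots+R_K=O(\beta^{1/4}\ln^2\beta)$, which completes the bound on $G$.
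\end{proof}

\subsection{Roots with Peers}\label{SecPeers}
For $g\geq1$ we bound directly the time that a node needs to climb. The rates satisfy $a_{k-1}+a'_{k-1}\geq(g+1)y_k/\mu_k$ and $b_{k-1}\geq y_k$. In particular $\E(\tau_k-\tau_{k-1})\leq1/y_k$. Within level $k-1$ the number of registers can only decrease, and if it is ever below $h>0$, then $C_k<h+1$. Separating the time spent with at least $h$ registers from the rest, we get
\begin{equation}\label{time}
\E(\tau_k-\tau_{k-1})\leq\frac{\mu_k}{(g+1)y_kh}+\frac{\P(C_k<h+1)}{y_k}.
\end{equation}

\begin{theorem}[High Load with Peers]\label{thPeers}
For fixed $g\geq2$, as $\beta\to\infty$,
\[
\E(X^g_\beta-\beta)^+=\frac{\ln\beta}g+O(1),\qquad K^g_\beta=\beta+\frac{\ln\beta}g+O(\ln\ln\beta).
\]
For $g=1$, both $\E(X^1_\beta-\beta)^+$ and $K^1_\beta-\beta$ lie between $\ln\beta-O(1)$ and $O(\ln\beta)$.
\end{theorem}
\begin{proof}
Put $\Lambda=\ln\beta$ if $g=1$, and $\Lambda=1$ otherwise. Let $n$ be the first index such that $y_n<A\Lambda$ or $\xi_n<1/2$. The constant $A\geq2$ is chosen in Step 3, and the constants before that choice do not depend on it. Consecutive terms of $y_0,\dots,y_{n-1}$ differ by at least $1/2$, and $y_n\geq y_{n-1}/2\geq A\Lambda/2$. So $n\leq2\beta+1$, and sums over $k\leq n$ of monotone functions of $y_k$ can be compared with integrals.

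\smallskip\noindent\emph{Step 1: the first levels.}
Let $1\leq k\leq\varepsilon\beta$, where $\varepsilon\leq1/4$. Then $\xi_k\geq y_k/\beta\geq1-k/\beta$, and $k<n$. The quantity $x=1-y_k/\beta$ satisfies $k(1-k/\beta)\leq\beta x\leq k$, and $\mu_k\geq(1-x)^{1/(g+1)}$. By~\eqref{Mexp},
\[
\E C_k\geq M_k=\beta x-(\beta+2)(1-\mu_k)\geq\frac{gk}{g+1}\left(1-O(k/\beta)\right).
\]
Fix $\varepsilon=\varepsilon(g)$ so small that the last factor is at least $1/2$. Since $a_j\geq y_j\geq\beta/2$ for $j<k$, Lemma~\ref{lemConc} gives $\E(C_k-\E C_k)^4=O(k^2)$. For $k$ larger than a constant, apply~\eqref{time} with $h=M_k-k^{4/5}-1$. By Markov's inequality,
\[
\E(\tau_k-\tau_{k-1})\leq\frac1{g\beta k}+O\left(\frac1{\beta^2}+\frac1{\beta k^{6/5}}\right).
\]
For bounded $k$ this follows from the bound $1/y_k$. These levels are therefore crossed in a mean time at most $(\ln\beta)/(g\beta)+O(1/\beta)$.

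\smallskip\noindent\emph{Step 2: the middle levels.}
Let $\varepsilon\beta<k\leq n$. Then $y_k\leq(1-\varepsilon/2)\beta$. With $\theta=g/(g+1)$, the definition of $y_k$ gives
\[
\xi_k\mu_k^g\leq(y_k/\beta)^\theta,\qquad\beta\mu_k\geq y_k(\beta/y_k)^\theta\geq\sqrt\beta.
\]
By~\eqref{Mexp}, $M_k\geq\beta\mu_k(1-\xi_k\mu_k^g)-2\geq\kappa\beta\mu_k$ for a constant $\kappa>0$. For $j<n$ we have $\beta/a_j\leq2(\beta/y_j)^\theta$. As $2\theta=1$ for $g=1$ and $2\theta>1$ for $g\geq2$, Lemma~\ref{lemConc} gives
\begin{equation}\label{var1}
\|C_k-\E C_k\|_4^2=O\left(\Lambda y_k(\beta/y_k)^{2\theta}\right)=O\left(\Lambda(\beta\mu_k)^2/y_k\right).
\end{equation}
Relation~\eqref{time} with $h=M_k/2$ then yields
\[
\E(\tau_k-\tau_{k-1})=O\left(\frac1{\beta y_k}+\frac{\Lambda^2}{y_k^3}\right).
\]

\smallskip\noindent\emph{Step 3: the mean excess.}
By Steps 1 and 2, for $k\leq n$,
\[
R_k\leq\E\tau_k\leq\frac{\ln\beta}{g\beta}+O\left(\frac{1+\ln(\beta/y_k)}\beta+\frac{\Lambda^2}{y_k^2}\right).
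\]
Choose $A$ so that this forces $R_n\leq1/2$ for large $\beta$. Then $y_n<A\Lambda$, by the definition of $n$. Summing over $k$ and using~\eqref{mass}, we get $n\leq\beta+n(\ln\beta)/(g\beta)+O(\Lambda)$, hence
\begin{equation}\label{nbound}
n\leq\beta+(\ln\beta)/g+O(\Lambda).
\end{equation}
Since $\E(X-\beta)^+\leq(n-\beta)^++y_n$, the bounds on the mean excess follow.

\smallskip\noindent\emph{Step 4: the capacity.}
By~\eqref{kill}, \eqref{Mexp} and~\eqref{var1}, $S_n=O(\beta^2\mu_n^2)$. Also $\beta\mu_n^{g+1}\leq2y_n=O(\Lambda)$, so $\mu_n\to0$ as $\beta\to\infty$. For $k\geq n$ the rates $a_k$, $a'_k$, $b_k$ are at most $g\beta\mu_k^g$, and $\lambda_k\sim\beta$. Since $m_k\leq Q_k$ and $b_kp_k\leq1$, Lemma~\ref{lemMom} gives
\[
S_{k+1}-S_k\leq1-\beta Q_k/2,\qquad\beta\mu_{k+1}/2-2\leq M_{k+1}\leq(2g+2)\beta\mu_k^gQ_k+1.
\]
Consequently there are constants $A'$ and $\kappa'>0$ such that
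\[
S_k-S_{k+1}\geq\kappa'\beta\mu_{k+1}/\mu_k^g\quad\text{on the interval }H=\{k\geq n:\beta\mu_{k+1}\geq A'\}.
\]
With $\nu_k=\mu_k/\mu_n$, summation gives
\[
\sum_{k\in H}\nu_{k+1}/\nu_k^g=O(\beta\mu_n^{g+1})=O(\Lambda).
\]
So $\nu_{k+1}\leq\nu_k^g/2$ for all but $O(\Lambda)$ elements of $H$. On $H$ the sequence $(\nu_k)$ is nonincreasing and stays in $[A'/\beta,1]$. Therefore $|H|=O(\ln\beta)$ if $g=1$, and $|H|=O(\ln\ln\beta)$ if $g\geq2$.

For $k>n+|H|$ we have $\beta\mu_k<A'$, hence $y_k\leq(A'^2/\beta)\,\xi_k$, where $\xi_k\leq\min(1,y_{k-1})$. Two applications of this bound give $K_\beta^g\leq n+|H|+2$, and we conclude with~\eqref{nbound}.
\end{proof}

\section{Conclusion}
In this model, for a large network at high load, the spare storage is governed by how fast roots can discover empty nodes.
\begin{itemize}
\item[---] With two probes and no memory, the capacity $2\beta$ of Power of Choice is optimal to first order.
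\item[---] With one probe and a private memory, the optimal spare capacity is equivalent to $\sqrt{\pi\beta/2}$. One address per node achieves it.
\item[---] If a root also reads the memory of $g\geq2$ peers, the optimum is equivalent to $(\ln\beta)/g$, and one address per node again achieves it.
\end{itemize}
For one peer we have obtained the order $\ln\beta$, but not the constant.

\appendix
\section{Convergence Results}
We consider the Last Receiver policy at equilibrium, with time indexed by $\mathbb{R}$. In this section $\beta$ is fixed, and constants may also depend on $\beta$ and on the levels considered. Let $p^N_{k,c}(t)$ be the fraction of nodes of type $(k,c)$. Call a solution of~\eqref{ode} \emph{admissible} if it is defined on $\mathbb{R}$ and all $p_{k,c}$, $\xi_k$, $\mu_k$ are nonnegative. Proposition~\ref{propMF} follows from the three lemmas below.

\begin{lemma}\label{lemUI}
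The sequence $(L^N)$ is uniformly integrable. If $\Sigma_N(t)$ is the number of steps in $[0,t]$, then $\Sigma_N(t)/N\to\beta t$ in probability, uniformly on compact sets.
\end{lemma}
\begin{proof}
Let $L_i$ be the load of node $i$. Failures decrease $\sum_i(L_i-k)^+$ at a mean rate equal to this sum. A step increases it, by one, only if the probe has load at least $k$, which has conditional probability at most $\beta_N/k$. By stationarity, $\E(L^N-k)^+\leq\beta_N^2/k$. This is uniform integrability.

The process $\Sigma_N(t)/N-\beta_Nt$ is a martingale. The part due to repairs of size at most $\ell$ has variance at most $t\ell\beta_N/N$. The remainder has $L^1$ norm at most $2t\,\E(L^N;L^N>\ell)$. Let $N\to\infty$ and then $\ell\to\infty$. The convergence is uniform by monotonicity.
\end{proof}

\begin{lemma}
The processes $(p^N(t))$ are tight, and the paths of every limit point are admissible solutions of~\eqref{ode}.
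\end{lemma}
\begin{proof}
We adapt the classical argument for density dependent processes, see Chapter~11 of~\cite{EK}. Restrict $p^N$ to the finitely many types with $k\leq\ell$. A step or a failure modifies at most two nodes in these counts, so it changes $p^N$ by $O(1/N)$.

The $g+2$ candidates of a step are independent given the state. At most $\ell$ registers point to a node of load at most $\ell$, so two candidates coincide at such a node with probability $O(1/N)$. The conditional mean increment in a step is therefore $\Phi(p^N)/N+O(1/N^2)$, where the polynomial $\beta\Phi$ collects the terms of~\eqref{ode} that carry a factor $\beta$.

The drift due to failures is given by the remaining terms of~\eqref{ode}, up to a constant times the fraction of nodes that point to themselves. A step creates such a node with probability at most $(g+1)/N$, and the node fails at rate~$1$. The mean of this fraction is thus $O(1/N)$.

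On a bounded time interval there are $O(N)$ steps and failures with high probability. The corresponding martingales vanish by Doob's inequality. By Lemma~\ref{lemUI} and the law of large numbers, the numbers of steps and of failures, divided by $N$, converge uniformly to $\beta t$ and $t$. This gives tightness with continuous limits. It also shows that the states visited during a repair at time $t$ are uniformly close to $p^N(t)$. The sum of $\Phi(p^N)/N$ over the steps hence converges to $\beta\int\Phi(p(s))\diff s$, and the limit solves~\eqref{ode}. The nonnegativity constraints pass to the limit.
\end{proof}

\begin{lemma}
There is at most one admissible solution, and it is constant.
\end{lemma}
\begin{proof}
Suppose by induction that the coordinates of the levels below $k$ are constant and are the same for all admissible solutions. Then so are $\xi_k$, $\mu_k$, $a_k$, $\lambda_k$ and the $J_{k,c}$. The vector $x=(p_{k,c})_{0\leq c\leq k}$ solves an autonomous equation $\dot x=f(x)$ in the compact convex set
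\[
\Omega=\{x\geq0:\ p_k\leq\xi_k,\ m_k\leq\mu_k\}.
\]
On $\Omega$, the rates $a'_k$ and $b_k$ are nonincreasing functions of $m_k$. The off-diagonal entries of the Jacobian matrix of $f$ are therefore nonnegative. By~\eqref{flow},
\[
\sum_cf_c(x)=\text{const}-p_k+\beta(\xi_k-p_k)(\mu_k-m_k)^{g+1},
\]
so each column of this matrix has sum at most $-1$.

The difference $z$ of two solutions satisfies $\dot z=\Gamma(t)z$, where $\Gamma(t)$ is an average of such matrices. Hence $\|z(t)\|_1\leq e^{-(t-s)}\|z(s)\|_1$ for $s\leq t$. Letting $s\to-\infty$ gives $z=0$. A time shift of a solution is again a solution, so the solution is constant.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} A. Barak and A. Shiloh, \emph{A distributed load-balancing policy for a multicomputer}, Softw. Pract. Exper. \textbf{15} (1985).
\bibitem{Demers} A. Demers et al., \emph{Epidemic algorithms for replicated database maintenance}, Proc. PODC, 1987.
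\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{GTZ} D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia, \emph{A lower bound on the queueing delay in resource constrained load balancing}, arXiv:1807.02882.
\bibitem{GKK} R. J. Gibbens, F. P. Kelly and P. B. Key, \emph{Dynamic alternative routing: modelling and behaviour}, Proc. 12th International Teletraffic Congress, 1988.
\bibitem{HVH} T. Hellemans and B. Van Houdt, \emph{Performance analysis of load balancing policies with memory}, arXiv:2002.06906.
\bibitem{KSS} H. Kaplan, S. Sapir and U. Stemmer, \emph{Load balancing under adaptive bin deletions}, arXiv:2607.06211.
\bibitem{LSS} D. Los, T. Sauerwald and J. Sylvester, \emph{Balanced allocations with heterogeneous bins: the power of memory}, Proc. SODA, 2023, arXiv:2301.09810.
\bibitem{LN} M. J. Luczak and J. R. Norris, \emph{Averaging over fast variables in the fluid limit for Markov chains: application to the supermarket model with memory}, Ann. Appl. Probab. \textbf{23} (2013).
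\bibitem{MPS} M. Mitzenmacher, B. Prabhakar and D. Shah, \emph{Load balancing with memory}, Proc. FOCS, 2002.
\bibitem{SP} D. Shah and B. Prabhakar, \emph{The use of memory in randomized load balancing}, Proc. ISIT, 2002.
\bibitem{SR} W. Sun and Ph. Robert, \emph{Analysis of large urn models with local mean-field interactions}, Electron. J. Probab. \textbf{24} (2019), arXiv:1802.05064.
\bibitem{SSMRS} W. Sun, V. Simon, S. Monnet, Ph. Robert and P. Sens, \emph{Analysis of a stochastic model of replication in large distributed storage systems: a mean-field approach}, Proc. ACM Meas. Anal. Comput. Syst. \textbf{1} (2017), arXiv:1701.00335.
\end{thebibliography}

\end{document}
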